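\documentclass[11pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{op}[theorem]{Open Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bs}[1]{\mathbf{#1}}
\newcommand{\T}{^{\intercal}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}

\title[Shadow Lower Bounds in Every Realization]{Exponential Lower Bounds for the Shadow Simplex Method in Every Realization of a Polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The shadow simplex method is the main tool for finding short paths on polytopes. Black, and then Black and Xue, constructed polytopes on which it takes exponentially many steps for every choice of projection. Their bounds rely on carefully chosen coordinates, whereas distances in the graph of a polytope depend only on its combinatorial type. One could therefore still hope to find short shadow paths by first passing to a better realization. We show that this is impossible in general. We construct simple $n$-dimensional polytopes with polynomially many facets and two vertices such that, in every realization, every shadow path between them has length at least $2^n$. A variant is exponentially hard for every realization and every generic objective from almost every starting vertex, even if the projection and the realization may be changed a prescribed polynomial number of times along the way.
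\end{abstract}

\maketitle

\section{Introduction}

It is not known whether some version of the simplex method solves every linear program in polynomially many steps. Even the polynomial Hirsch conjecture, which asks only that short paths exist in the graph of a polytope, is open. Much of the progress on both questions comes from the \textbf{shadow simplex method} of Gass and Saaty \cite{GS}. It projects the polytope onto a polygon and walks along edges that are mapped to the boundary. We call the resulting paths \textbf{shadow paths}. They include the coherent monotone paths of Billera and Sturmfels \cite{BS}. Shadow paths give polynomial bounds on average \cite{Borgwardt}, in smoothed analysis \cite{ST}, on $0/1$-polytopes \cite{BDKS}, and on polytopes with wide normal cones \cite{DH}.

Lower bounds have removed the choices available to the method one at a time. Murty \cite{Murty}, Goldfarb \cite{Goldfarb}, and Amenta and Ziegler \cite{AZ} gave polytopes with one exponentially long shadow path. Black \cite{Black} constructed a polytope with two vertices between which every shadow path is exponentially long. Black and Xue \cite{BX} obtained the same conclusion for all coherent monotone paths from the minimum to the maximum of a linear function.

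One choice has remained untouched, namely the coordinates. The Goldfarb cube, like the Klee--Minty cube \cite{KM}, has the graph of an ordinary cube, and the arguments of \cite{Black,BX} depend on the shape and position of particular normal cones. A proof of the polynomial Hirsch conjecture would be free to discard such coordinates. It could replace the polytope by any \textbf{realization}, that is, any polytope with the same face lattice, and only then choose a projection. In dimension three this freedom is very strong: Barnette \cite{Barnette} showed that every cycle of the graph is the boundary of a shadow in some realization. Can two vertices of a simple polytope always be joined by a short shadow path in a suitable realization? We show that they cannot.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that for all integers $n\ge 14$ and $k\ge 2$ there is an $n$-dimensional simple polytope with at most $(kn)^C$ facets and two vertices $\bs u,\bs v$ with the following property. In every realization, every shadow path from $\bs u$ to $\bs v$ has length at least $k^{\lfloor (n-1)/2\rfloor}$. In particular, $n^{O(1)}$ facets suffice to force length at least $2^n$.
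\end{theorem}

The last statement is the case $k=8$. The graph distance between the two vertices is then $n^{O(\log n)}$ by the Kalai--Kleitman bound \cite{KK}. With at most $m\ge n^{2C}$ facets the theorem gives length $m^{\Omega(n)}$. This is optimal up to the constant in the exponent, since there are at most $m^n$ vertices.

The graph of a simple polytope determines its face lattice \cite{BM}. So in Theorem~\ref{thm:main} it is the graph alone that makes every shadow pivot rule slow. The second result removes the dependence on a special pair of vertices. It also allows several shadow paths to be concatenated, as is done for instance in the diameter bound of \cite{DH}.

\begin{theorem}\label{thm:restart}
For all integers $n\ge14$, $k\ge2$ and $r\ge1$ there is an $n$-dimensional simple polytope $Q$ with at most $6r^2(kn)^C$ facets such that, for every vertex $\bs v$, all but at most a $1/r$ fraction of the vertices $\bs u$ have the following property. If a walk from $\bs u$ to $\bs v$ is a concatenation of at most $r$ paths, each of which is a shadow path in some realization of $Q$, then it has length at least $k^{\lfloor (n-1)/2\rfloor}$.
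\end{theorem}

Thus every linear program with a unique optimum whose feasible region has this combinatorial type is hard for all shadow pivot rules, from almost every starting vertex.

The proof has two parts. In Section~\ref{sec:seed} we build a polytope whose shadow paths stay long under projective transformations and exponentially small perturbations. This part combines ideas from \cite{AZ,Black,BX}. In Section~\ref{sec:rigid} we add polynomially many facets so that the face lattice forces this geometry.

The idea of forcing geometry through a face lattice comes from the universality theorems of Mn\"ev \cite{Mnev} and Richter-Gebert \cite{RG}; see \cite{APn} for simplicial polytopes. The results closest to what we need are those of Below \cite{Below}, Dobbins \cite{Dobbins}, and Adiprasito and Padrol \cite{AP}, which force a given polytope to appear as a face of a polytope of higher dimension. They do not suffice here, because a shadow path is free to leave that face. Our construction has to stay in the same dimension, keep the polytope simple, and have size polynomial both in the dimension and in the number of bits of accuracy.

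\section{Background}

Let $\A$ be the $(n+1)$-dimensional space of affine functions on $\R^n$, with the Euclidean norm on coefficient vectors. A \textbf{facet function} of an $n$-polytope $P$ is a nonzero element of $\A$ that is nonnegative on $P$ and vanishes on a facet. It is determined by the facet up to a positive factor, and we often identify the two. A realization $\tilde P$ comes with an isomorphism of face lattices, and a tilde marks the object of $\tilde P$ that corresponds to a given object of $P$.

We use the most permissive definition of a shadow path. It is a path in the graph of $P$ that some linear surjection $\pi:\R^n\to\R^2$ maps into the boundary of $\pi(P)$. Its length is its number of edges.

Our lower bounds come from the following condition. Let $P$ be simple and let $p,q,f\in\A$. An edge \textbf{catches} $f$ relative to $p,q$ if its $n-1$ facet functions together with $p$ and $q$ form a basis of $\A$, and in this basis $f$ has a positive coefficient on each of the $n-1$ facet functions. For $\alpha\ge1$, two nonempty sets $U,V$ of facets are \textbf{$\alpha$-separated} if, for all nonzero $p\in\cone(U)$ and $q\in\cone(V)$, every $f\notin\spn(p,q)$ is caught by at least $\alpha$ edges. This condition is unchanged when a linear automorphism of $\A$ is applied to all facet functions.

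\begin{lem}\label{lem:long}
Let $U$ and $V$ be $\alpha$-separated. Suppose a shadow path contains a point $\bs a$ that lies only on facets in $U$ and a point $\bs b$ that lies only on facets in $V$. Then it has length at least $\alpha$.
\end{lem}

\begin{proof}
Let $\pi$ be the projection. Let $\mathcal B\subset\A$ be the three-dimensional space of functions that factor through $\pi$, and let $K\subset\mathcal B$ be the cone of those that are nonnegative on $P$. The boundary rays of $K$ correspond, in cyclic order, to the supporting lines of $\pi(P)$. Choose nonzero $p,q\in K$ with $p(\bs a)=q(\bs b)=0$. By Farkas' lemma $p\in\cone(U)$ and $q\in\cone(V)$. They are linearly independent because $\alpha\ge1$. Fix $f\in\mathcal B\setminus\spn(p,q)$.

If an edge $e$ catches $\pm f$, then some $g\in\pm f+\spn(p,q)$ is a positive combination of the facet functions of $e$. So $g\in K$, and the zero set of $g$ in $P$ is $e$. Hence $\pi(e)$ is a face of the polygon with preimage exactly $e$. This face is an edge. Otherwise $p$ and $q$ would be constant on $e$, so a nonzero combination of them would vanish on $e$ and lie in the span of its facet functions.

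The polygon therefore has at least $\alpha$ edges whose functions lie strictly on each side of the plane $\spn(p,q)$. This plane passes through the interior of $K$, so it meets the boundary only in the rays of $p$ and $q$. It follows that $\pi(\bs a)\ne\pi(\bs b)$ and that each of the two boundary arcs between them contains at least $\alpha$ edges. The image of the path covers one of these arcs, and each edge of the path is mapped into a single edge of the polygon.
\end{proof}

The two parts of the proof meet in the following notion. Let $P$ be a simple $n$-polytope with fixed facet functions $h_1,\dots,h_m$. Let $P'$ be a simple $n$-polytope, some of whose facets are colored by elements of $[m]$. We call $P'$ an \textbf{$\eps$-model} of $P$ if:
\begin{itemize}
\item[(M1)] for every vertex $\bs x$ of $P$, lying on the facets $h_i$ with $i\in B$, there is a vertex $\bs x'$ of $P'$ whose $n$ facets carry the $n$ colors in $B$;
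\item[(M2)] there is a linear automorphism $T$ of $\A$ such that, for each $i$, every facet of color $i$ has a facet function $g$ with $\|Tg-h_i\|\le\eps$.
\end{itemize}
Nothing is required of the uncolored facets.

We also need to keep track of precision. Given an integer parameter $L\ge n$, rational data have \textbf{polynomial size} if their encoding length is $L^{O(1)}$. All implied constants are absolute. A positive parameter is \textbf{tiny} if it equals $2^{-L^c}$ for an integer constant $c$ that is sufficiently large in terms of the exponents that occurred before. By Cramer's rule, the inverse of a nonsingular matrix of polynomial size has polynomial size \cite[Chapter~3]{Schrijver}. A perturbation of the matrix of tiny norm $\rho$ then changes the inverse by at most $2^{L^{O(1)}}\rho$. In particular, a tiny perturbation preserves all strict signs in the solutions of nonsingular linear systems of polynomial size, however many such systems there are. We choose only a bounded number of tiny parameters in succession, so all of them have polynomial size.

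Given a list of affine functions, a point is a \textbf{witness} for a sublist $R$ if the functions in $R$ vanish there and have linearly independent gradients, while all other functions are positive there. In the polyhedron on which the whole list is nonnegative, the members of $R$ then define facets that meet in a face of codimension $|R|$.

\begin{lem}\label{lem:perturb}
A sublist with a witness still has one after a sufficiently small perturbation of the list. If the list and the witness have polynomial size, any tiny perturbation is small enough. Moreover, a list of polynomial size has a tiny perturbation of polynomial size in which any $n+1$ functions are linearly independent.
\end{lem}

\begin{proof}
Complete the gradients of $R$ to a basis using coordinate vectors. Keep the corresponding coordinates of the witness fixed and solve the perturbed equations of $R$. This proves the first two claims. For the third, add $\rho(1,t,\dots,t^n)$ to the coefficient vector of the $t$th function. The determinant of any $n+1$ functions is a polynomial in $\rho$ of polynomial size. Its leading coefficient is a Vandermonde determinant, so it is not the zero polynomial. By Cauchy's bound on nonzero roots, it does not vanish when $\rho$ is tiny.
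\end{proof}

\section{Long Shadows in Every Projective Image}\label{sec:seed}

We start with a parametric linear program that has exponentially many optimal bases for a whole cone of objectives. It is a deformed product in the style of Amenta and Ziegler \cite{AZ}. Following Black and Xue \cite{BX}, we combine $n$ linear images of it whose cones cover all objectives. Following Black \cite{Black}, we then close both ends with vertices that have thin normal cones. We give the details because we need explicit control of the precision.

\begin{theorem}\label{thm:seed}
Let $n\ge3$, $k\ge2$, $d=\lfloor(n-1)/2\rfloor$ and $\alpha=k^d$. There are an integer $L=(kn)^{O(1)}$, a simple $n$-polytope $P$ with facet functions of total encoding length at most $L$, and vertices $\bs u,\bs v$ on no common facet, such that in every $2^{-L}$-model of $P$ the facets at $\bs u'$ and the facets at $\bs v'$ are $\alpha$-separated.
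\end{theorem}

\begin{proof}
Sizes in this proof are measured with respect to $kn$. We use coordinates $(t,\bs y)\in\R\times\R^{n-1}$.

\emph{One layer.} Consider the concave functions
\[
F(t)=-2\sum_{\substack{0<j<k\\ j\text{ even}}}\max(0,kt-j),\qquad G(t)=kt-2\sum_{\substack{0<j<k\\ j\text{ odd}}}\max(0,kt-j).
\]
Their difference $G-F$ maps each interval $[j/k,(j+1)/k]\subset[0,1]$ affinely onto $[0,1]$. Put $y_0=t$ and impose
\begin{equation}\label{eq:layer}
y_{2l-1}\le F(y_{2l-2}),\qquad y_{2l}\le G(y_{2l-2})-y_{2l-1}\qquad(l=1,\dots,d),
\end{equation}
together with $y_{n-1}\le0$ if $n$ is even. Each condition in \eqref{eq:layer} stands for one linear inequality per affine piece of $F$ or $G$.

Let $\mathcal T$ be the set of midpoints of the $\alpha$ intervals $[j/k^d,(j+1)/k^d]\subset[0,1]$. For $t\in\mathcal T$, define $\bs y(t)$ by making all the conditions tight. Then $y_{2l}=(G-F)(y_{2l-2})$ is the midpoint of an interval $[j/k^{d-l},(j+1)/k^{d-l}]$, so for $l<d$ it is not a multiple of $1/k$. Hence exactly one linear inequality is tight for each of $y_1,\dots,y_{n-1}$. Call the set of these inequalities $R_t$. It records which interval $[j/k,(j+1)/k]$ contains each of $y_0,y_2,\dots,y_{2d-2}$. Since $y_{2d}=1/2$, it determines $t$. So the $\alpha$ sets $R_t$ are distinct.

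Choosing its coordinates one at a time, we find an integer vector of polynomial size that satisfies all inequalities strictly both for $t=0$ and for $t=1$. Translate $\bs y$ so that this vector is $\bs 0$. With $\mu=t$ and $\nu=1-t$, every inequality now reads
\[
a\mu+a'\nu-\bs c\T\bs y\ge0\qquad\text{with } a,a'\ge1.
\]
The vectors $\bs c$ of $R_t$ are the rows of a lower triangular matrix with unit diagonal. Let $B$ be a positive integer of polynomial size that bounds the absolute values of the entries of all the inverses of these matrices. For $i\in[n-1]$ put $\bs w_i=((B+i)^{-l})_{l=1}^{n-1}$. These vectors are linearly independent. When $\bs w_i$ is expanded in the vectors $\bs c$ of $R_t$, the $l$th coefficient is at least
\[
(B+i)^{-l}-B\sum_{l<l'<n}(B+i)^{-l'}>0.
\]

\emph{Combining $n$ layers.} Let $\bs b_1,\dots,\bs b_{n-1}$ be the standard basis of $\R^{n-1}$, let $\bs b_n=-\sum_{i<n}\bs b_i$, and put $\beta_i=-\bs b_i\T\bs y\in\A$. For $j\in[n]$ let $A_j$ be a matrix that maps $\bs w_1,\dots,\bs w_{n-1}$ bijectively to the vectors $\bs b_i$ with $i\ne j$. The $j$th layer consists of the functions
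\[
aM^j\mu+a'M^{-j}\nu-(A_j\bs c)\T\bs y,
\]
where $1/M$ is tiny. Let $R_{j,t}$ be the set that corresponds to $R_t$ in this layer. Regard these functions as linear forms in $(\mu,\nu,\bs y)$ and evaluate them at
\[
\big(M^{-j}t,\;M^j(1-t),\;(A_j\T)^{-1}\bs y(t)\big).
\]
The functions of layer $j$ take their original values at $(t,\bs y(t))$. A function of another layer takes a value of at least $M\min(t,1-t)$ minus a number of polynomial size that does not depend on $M$, so it is positive. After scaling to $\mu+\nu=1$, we have a witness for $R_{j,t}$.

The set $R_{j,t}\cup\{\mu,\nu\}$ is a basis of $\A$ in which each $\beta_i$ with $i\ne j$ has positive coefficients on $R_{j,t}$. Also, $\mu,\nu,\beta_1,\dots,\beta_{n-1}$ is a basis. Choose a tiny $\eps_0$ such that both statements remain true, for all $j$ and $t$, when $\mu$, $\nu$ and the members of $R_{j,t}$ are moved by at most $3\eps_0$.

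\emph{The two ends.} Add the $2n$ functions $\mu+\delta\beta_i$ and $\nu+\delta\beta_i$. Here $\delta$ is tiny, so that they are positive at all the witnesses and $\|\delta\beta_i\|\le\eps_0$. They imply $0\le t\le1$ and they bound $\bs y$. The points $(0,\bs 0)$ and $(1,\bs 0)$ are witnesses for the first $n$ and the last $n$ of them. Perturb all functions by at most $\eps_0$ as in Lemma~\ref{lem:perturb} and delete the redundant ones. We obtain a simple polytope $P$ in which the two groups of $n$ functions define vertices $\bs u$ and $\bs v$, and each $R_{j,t}$ defines an edge. Take $L=(kn)^{O(1)}$ to be at least the encoding length and so large that $2^{-L}\le\eps_0$.

Now consider a $2^{-L}$-model of $P$ and apply $T$ to its facet functions. By (M1), applied to an endpoint of the edge $R_{j,t}$, the model has an edge $e_{j,t}$ whose facets carry the colors of $R_{j,t}$. Let $p$ and $q$ be nonzero nonnegative combinations of the facet functions at $\bs u'$ and $\bs v'$. We may scale them to be convex combinations, and then they are within $3\eps_0$ of $\mu$ and $\nu$. Let $f\notin\spn(p,q)$. Modulo $p$ and $q$ it is a combination of the $\beta_i$. As $\sum_i\beta_i=0$, we may subtract the smallest coefficient, say the $j$th, from all of them. Then $f$ is, modulo $p$ and $q$, a nonzero nonnegative combination of the $\beta_i$ with $i\ne j$. By the choice of $\eps_0$, each of the $\alpha$ edges $e_{j,t}$ with $t\in\mathcal T$ catches $f$.
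\end{proof}

The polytope $P$ is a model of itself and has polynomial encoding length. The same holds for the size of an objective optimized only at $\bs v$, namely the sum of the outer normals there. So Theorem~\ref{thm:seed} and Lemma~\ref{lem:long} already show that no shadow pivot rule is weakly polynomial, which answers \cite[Open Problem~3.4]{Black}.

\section{Forcing the Geometry with Polynomially Many Facets}\label{sec:rigid}

The idea of this section is to use the edges at a vertex as rulers. The facets through the vertex give a coordinate system in every realization, and we want the face lattice to determine the coefficients of certain other facets in this system. Two-dimensional faces record the order of these coefficients. We will see that four-dimensional faces can record whether one coefficient lies above or below the midpoint of two others. Binary search then determines each coefficient at the cost of a constant number of new facets per bit. As in a Lawrence extension \cite{RG}, we use spare directions to turn a comparison into a face. Here, however, the same few directions serve for all comparisons, so the dimension does not grow.

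Throughout, $n\ge14$. Partition $[n]$ into the \textbf{blocks} $\{1,2\},\{3,4\},\dots$, where $n$ joins the last block if it is odd. There are at least seven blocks. A \textbf{link} is a pair formed by the first element of a block and another element of that block.

Let $\bs o$ be a vertex of a simple polytope $P$, and use its facet functions $x_1,\dots,x_n$ as coordinates. Every other facet has the form $1-\bs a\T\bs x\ge0$, and we identify it with the point $\bs a\in\R^n$. Let $X$ be the set of these points. A nonempty set $I\subset X$ is \textbf{exposed} on a nonempty set $J\subset[n]$ if there is a vector $\boldsymbol\lambda\ge0$ with support $J$ such that $I$ is exactly the set of maximizers of $\boldsymbol\lambda\T\bs a$ on $X$. The maximum is positive because $P$ is bounded. After scaling, the condition says that some point of $P$ lies on exactly the facets in $I$ and the facets $x_l$ with $l\notin J$. So the same sets are exposed in every realization, where the points $\tilde{\bs a}$ are defined using facet functions $\tilde x_1,\dots,\tilde x_n$ at $\tilde{\bs o}$. We say that $\bs o$ \textbf{sees} $W\subset X$ if $\{\bs a\}$ is exposed on every link for each $\bs a\in W$.

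\begin{lem}\label{lem:order}
If $\{\bs a\}$ and $\{\bs b\}$ are both exposed on a pair $\{i,j\}$, then in every realization $\tilde a_i<\tilde b_i$ if and only if $a_i<b_i$.
\end{lem}

\begin{proof}
Assume $\bs a\ne\bs b$, and let $\boldsymbol\lambda$ expose $\bs a$ and $\boldsymbol\lambda'$ expose $\bs b$. Then $(\bs a-\bs b)\T\boldsymbol\lambda>0>(\bs a-\bs b)\T\boldsymbol\lambda'$. So $a_i-b_i$ and $a_j-b_j$ are nonzero with opposite signs, and $a_i>b_i$ exactly when $\lambda_i/\lambda_j>\lambda_i'/\lambda_j'$. Walk around the $2$-face spanned by the axes $i$ and $j$, starting from $\bs o$ along axis $i$. The last inequality says that the edge on $\bs a$ comes before the edge on $\bs b$, which is a property of the face lattice.
\end{proof}

\begin{lem}\label{lem:ruler}
Suppose $\bs o$ sees a nonempty set $W\subset[-R,R]^n$, where $R\ge2$, and let $0<\eps<1$. Let $Z\subset P$ be a finite set of points, each on at most one facet through $\bs o$. By adding $O(n|W|\log(R/\eps))$ inequalities that hold strictly on $Z$, we can obtain a simple polytope $P^+$ and a finite set $Y\subset P^+$ containing $\bs o$ such that:
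\begin{itemize}
\item[(a)] the facets of $P$ that meet $Y$ are exactly those in $W$ and those through $\bs o$;
\item[(b)] if a simple polytope $P'$ arises from $P^+$ by adding inequalities that hold strictly on $Y$, then for every realization of $P'$ there are increasing affine maps $\phi_1,\dots,\phi_n:\R\to\R$ with $|\phi_i(\tilde a_i)-a_i|\le\eps$ for all $\bs a\in W$ and $i\in[n]$.
\end{itemize}
\end{lem}

\begin{proof}
Adding inequalities means adding points to $X$. Only the number of new points matters here, not their size.

\emph{Step 1: order.} For each link $\{i,j\}$ with $i<j$, project $X$ to these two coordinates and call the image $X_{ij}$. The vertices of $\conv(X_{ij})-\R^2_{\ge0}$ form a decreasing, strictly concave chain that includes the images of $W$. Choose a strictly concave decreasing bijection $\gamma_j:\R\to\R$ whose graph passes through this chain. Then $X_{ij}$ lies on or below the graph. Each point of the graph is the unique maximizer of some positive linear functional over the region on or below it.

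A point $\bs b$ is \textbf{active} in a block if $b_j=\gamma_j(b_i)$ for each link $\{i,j\}$ of the block. The points of $W$ are active in all blocks. For an active point, any one coordinate in the block may be prescribed, and it determines the others. In each block, every new point will be either active or \textbf{passive}, the latter meaning that all its coordinates in the block equal $-M$. The large number $M$ is chosen last. We will arrange that the coordinates of a new point in an active block differ from those of all old points and all other points active there. For large $M$, each point of $W$ and each new point is then exposed on every link of its active blocks. Lemma~\ref{lem:order} gives the following rule.
\begin{itemize}
\item[(O)] Among the new points and the points of $W$ that are active in the block of $i$, the order of the $i$th coordinates is the same in every realization.
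\end{itemize}

A \textbf{mark} at $r\in\R$ on axis $i$ is a new point with $i$th coordinate $r$ that is active only in the block of $i$. We write $\tilde r$ for its $i$th coordinate in a realization. For a triple $\bs r$ of marks $r_1<r_2<r_3$ on one axis, put
\[
\theta(\bs r)=\frac{r_2-r_1}{r_3-r_1}-\frac12 .
\]
All marks are chosen in Steps 3 and 4. They are subject only to strict inequalities, so we may move them slightly to make their coordinates distinct as required.

\emph{Step 2: tests.} Let $\bs r$ and $\bs s$ be triples of marks on axes $i$ and $j$ in different blocks, with $\theta(\bs r)+\theta(\bs s)\ne0$. A \textbf{test} is a set of three new points that forces the sign of this sum. Put $\bs z_l=(r_l,s_{4-l})$ for $l=1,2,3$. The sum is positive if $\bs z_2$ lies above the segment $\bs z_1\bs z_3$ and negative if it lies below. In the first case call the index $2$ the winner, and in the second case call $1$ and $3$ the winners. The other indices are losers. A positive normal vector $\boldsymbol\lambda\in\R^2$ of the segment is maximized exactly at the winners.

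Conversely, suppose some positive vector gives $\bs z_2$ a larger value than both $\bs z_1$ and $\bs z_3$. Comparing $\bs z_2$ with the point of the segment that has the same first coordinate shows that $\bs z_2$ lies above the segment. In the same way, a smaller value than both shows that it lies below.

Each test also has two \textbf{selector axes} $(i',j')$, equal to $(1,3)$ or $(5,7)$. Step 3 will ensure the following.
\begin{itemize}
\item[(S)] The axes $i,j,i',j'$ lie in four different blocks. A new point that is active in the blocks of both $i'$ and $j'$ belongs to a test with selector axes $(i',j')$.
\end{itemize}
In the plane of the selector axes, fix a strictly concave decreasing arc on which both coordinates exceed those of all old points. Give each test with these selector axes its own interior point $\bs c$ of the arc. The test consists of three points $\bs b^1,\bs b^2,\bs b^3$, active exactly in the blocks of $i,j,i',j'$, with
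\[
(b^l_i,b^l_j,b^l_{i'},b^l_{j'})=
\begin{cases}
(\bs z_l,\bs c)-\delta_l(1,1,1,1)&\text{if $l$ is a winner},\\
(\bs z_l,\bs c)+\delta_l(1,1,1,1)&\text{if $l$ is a loser}.
\end{cases}
\]
The numbers $\delta_l>0$ are small and are chosen generically, separately for each test.

We claim that the set of winners is exposed on $\{i,j,i',j'\}$. Let $\boldsymbol\omega$ be a positive vector maximized on the arc only at $\bs c$, and consider the functional $(\boldsymbol\lambda,\kappa\boldsymbol\omega)$. First set all $\delta_l=0$. The winners tie and beat the losers. All coordinates of all points are bounded above independently of $M$. So for a large $\kappa$, independent of $M$, the winners also beat the old points and the points of other tests with the same selector axes. For small $\delta_l$ these strict inequalities persist. If there are two winners, a small change of $\boldsymbol\lambda$ restores their tie, since $\bs z_1\ne\bs z_3$. By (S), every remaining point has $-M$ in a selector coordinate, so it loses when $M$ is large. This proves the claim.

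In any realization, therefore, a positive vector on these four axes gives each winner a larger value than each loser. By (O), the winner has the smaller value in both selector coordinates, so the inequality survives when these two terms are dropped. Again by (O), the pair $(\tilde b_i^l,\tilde b_j^l)$ is coordinatewise less than $\tilde{\bs z}_l=(\tilde r_l,\tilde s_{4-l})$ for a winner and greater for a loser. So a positive vector in $\R^2$ gives each winning $\tilde{\bs z}_l$ a larger value than each losing one. By the converse above, $\theta(\tilde{\bs r})+\theta(\tilde{\bs s})$ has the same sign as $\theta(\bs r)+\theta(\bs s)$.

\emph{Step 3: midpoints.} Let $\bs r$ be a triple of marks on axis $i$ with $\theta(\bs r)\ne0$. Choose two of the axes $9,11,13$ outside the block of $i$. Place new triples of marks $\bs s$ and $\bs t$ on them, with $\theta(\bs s)$ and $\theta(\bs t)$ close to $-\theta(\bs r)/2$. Add a test for each of the three pairs of triples. Use the selector axes $(5,7)$ if $i\le4$ and $(1,3)$ otherwise. A test of the first kind is active in at most one of the first two blocks, and a test of the second kind in at most one of the next two. So (S) holds. In the identity
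\[
2\theta(\tilde{\bs r})=\big[\theta(\tilde{\bs r})+\theta(\tilde{\bs s})\big]+\big[\theta(\tilde{\bs r})+\theta(\tilde{\bs t})\big]-\big[\theta(\tilde{\bs s})+\theta(\tilde{\bs t})\big],
\]
the first two brackets have the sign of $\theta(\bs r)$ and the third has the opposite sign. Thus fifteen new points force $\theta(\tilde{\bs r})$ to have the sign of $\theta(\bs r)$.

\emph{Step 4: binary search.} Fix an axis $i$. Choose an interval of length at most $4R$ that contains the numbers $a_i$, $\bs a\in W$, and identify it with $[0,1]$ by an increasing affine map. We may assume that no $a_i$ becomes a dyadic rational. Let $\ell=\lceil\log_2(4R/\eps)\rceil$. Let $D$ be the set of endpoints of the dyadic subintervals of $[0,1]$ of length at least $2^{-\ell}$ that contain some $a_i$. Then $|D|=O(|W|\ell)$. Each $e\in D\setminus\{0,1\}$ is the midpoint of two elements $e'<e''$ of $D$ with smaller denominators.

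For $e\in D$, place marks at $e^\pm=e\pm\zeta e(1-e)$, where $\zeta>0$ is small. There is a single mark at $0$ and a single mark at $1$. The map $e\mapsto e^-$ is increasing and strictly convex, so $\theta((e')^-,e^-,(e'')^-)<0$. Likewise $\theta((e')^+,e^+,(e'')^+)>0$. Force all these signs by Step 3.

In a realization, apply the increasing affine map that sends $\tilde 0$ to $0$ and $\tilde 1$ to $1$. Induction on the denominator gives $\widetilde{e^-}\le e\le\widetilde{e^+}$ for all $e\in D$. Each $a_i$ lies strictly between two elements $e_1,e_2\in D$ with $e_2-e_1=2^{-\ell}$, and $e_1^+<a_i<e_2^-$ because $\zeta$ is small. By (O),
\[
e_1\le\widetilde{e_1^+}<\tilde a_i<\widetilde{e_2^-}\le e_2 .
\]
Undoing the identification with $[0,1]$ gives the map $\phi_i$. Over all axes we have added $O(n|W|\ell)$ points.

\emph{Step 5: conclusion.} Every new point is passive in some block, and a point of $Z$ has nonnegative coordinates of which at most one is zero. So the new inequalities hold strictly on $Z$ for large $M$. Each exposed set that we used consists of one or two points with distinct restrictions to the support $J$. These restrictions lie on a hyperplane that misses the origin, so they are linearly independent. The scaled exposing vector is therefore a witness. By Lemma~\ref{lem:perturb}, we may move the new points slightly while keeping all these exposures, all the strict orders of coordinates, and the strict inequalities on $Z$. Do this so that each new hyperplane in turn avoids the vertices of the current polytope. The resulting polytope $P^+$ is simple.

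Let $Y$ consist of $\bs o$ and one witness for each of these exposures. Then (a) holds. The exposures persist in any $P'$ as in (b). The deductions in Steps 1--4 used only these exposures and the strict orders of coordinates, so (b) holds as well.
\end{proof}

To control a whole polytope, we put a nearly flat vertex next to each face of codimension three and apply Lemma~\ref{lem:ruler} there. Neighboring such vertices will see $n+2$ common facets in general position, which is enough to match up their coordinate systems.

\begin{theorem}\label{thm:rigid}
Let $n\ge14$ and let $P$ be a simple $n$-polytope with rational facet functions $h_1,\dots,h_m$ of total encoding length at most $L$. There is a partially colored simple $n$-polytope $P'$ with $L^{O(1)}$ facets such that every realization of $P'$ is a $2^{-L}$-model of $P$.
\end{theorem}

\begin{proof}
We choose tiny parameters $\eta,\delta,\rho,\tau$ in this order. A \textbf{pair} or \textbf{triple} will mean a set of two or three indices whose facets intersect in $P$.

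\emph{Step 1: bevels.} Put $f_i=\eta^ih_i$. For each pair $i<j$ add the $n+2$ \textbf{bevels}
\[
tf_i+t^{-1}f_j-2\delta,\qquad t\in\Big\{1,\,1+\tfrac1{n+1},\,\dots,\,2\Big\}.
\]
For each triple $I$ add $f_I=\sum_{i\in I}f_i-10\delta$. Color each function, including $f_i$, by the smallest index that occurs in it. A function of color $i$ has a positive multiple within $2^{L^{O(1)}}\eta$ of $h_i$, where the exponent does not depend on the choice of $\eta$. The later steps preserve this.

Fix a triple $I=\{i,j,l\}$. Let $W_I$ consist of $f_i,f_j,f_l$ and the bevels of the three pairs in $I$. Choose a point in the relative interior of the face of $P$ defined by $I$, and a three-dimensional affine space through it on which $f_i,f_j,f_l$ are coordinates. Both can be taken of polynomial size. In this space consider the triangle $f_i,f_j,f_l\ge0$, $f_I=0$. It shrinks to the chosen point as $\delta\to0$. So for tiny $\delta$, every function involving an index outside $I$ is positive on it.

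The bevels in $W_I$ cut the triangle down to a polygon $\Pi_I$, which has one edge for each member of $W_I$. Indeed, at $(f_i,f_j,f_l)=\delta(0,5,5)$ the function $f_i$ vanishes and the rest of $W_I$ is positive. At $\delta(t^{-1},t,10-t-t^{-1})$ the bevel $tf_i+t^{-1}f_j-2\delta$ vanishes and the rest of $W_I$ is positive. The other members are treated in the same way.

\emph{Step 2: nearly flat vertices.} Take a vertex $\bs z$ of $\Pi_I$ and the midpoints $\bs z_1,\bs z_2$ of the two edges at $\bs z$. Put $\bs o=(\bs z+\bs z_1+\bs z_2)/3$, $\bs d_1=\bs z_1-\bs o$ and $\bs d_2=\bs z_2-\bs o$. Since $\bs z-\bs o=-\bs d_1-\bs d_2$, the open angle at $\bs o$ spanned by $\bs d_1$ and $\bs d_2$ meets the relative interior of every edge of $\Pi_I$.

Define vectors $\bs r_1,\dots,\bs r_n$ as follows. In the first block take $\bs d_2$ and $\bs d_1-2\bs d_2$. In every other block take $\bs d_1$ for the first element and $\bs d_2-2\bs d_1$ for the rest. For every link $\{a,b\}$ we then have $\cone(\bs r_a,\bs r_b)\supset\cone(\bs d_1,\bs d_2)$. The four vectors used sum to zero. After dividing each by the number of times it occurs, we have $\sum_a\bs r_a=\bs 0$.

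Let $H$ be the linear space parallel to the hyperplane $f_I=0$. Choose a basis $\bs s_1,\dots,\bs s_{n-1}$ of $H$ of polynomial size and put $\bs s_n=-\sum_{a<n}\bs s_a$. The vectors $\bs r_a'=\bs r_a+\rho\bs s_a$ sum to zero. They span $H$, because the determinant of the first $n-1$ of them in $H$ is a nonzero polynomial in $\rho$. Choose $\bs w$ of polynomial size with $f_I(\bs o+\bs w)=1$, and define affine functions $\xi_a$ by
\[
\bs y-\bs o=\sum_a\xi_a(\bs y)\,\bs r_a'+f_I(\bs y)\,\bs w,\qquad\sum_a\xi_a=0.
\]
Replace $f_I$ by the $n$ functions $x_a=f_I+n\tau\xi_a$, all with the color of $f_I$. We call them the \textbf{frame} of $I$. They vanish at $\bs o$. With $\bs e_b=\bs r_b'+\tau\bs w$, the value $x_a(\bs o+\bs e_b)$ is $n\tau$ if $a=b$ and $0$ otherwise. Do this for all triples. Then $\bs o$ is a witness for its frame.

Let $\{a,b\}$ be a link and let $g\in W_I$. There are $\lambda,\lambda'>0$ of polynomial size, not depending on $\rho$ or $\tau$, such that $\bs o+\lambda\bs r_a+\lambda'\bs r_b$ lies in the relative interior of the edge $g=0$ of $\Pi_I$. Since $g(\bs o)>0$ and $\rho,\tau$ are tiny, the ray from $\bs o$ in direction $\lambda\bs e_a+\lambda'\bs e_b$ meets $g=0$ close to that point. The intersection is a witness for $g$ together with the $n-2$ frame functions other than $x_a$ and $x_b$.

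Perturb the whole list as in Lemma~\ref{lem:perturb}, keeping the names of the functions. The list contains functions close to positive multiples of all the $h_i$, so it defines a bounded polyhedron $P_1$. This is a simple polytope of polynomial size, and any $n+1$ functions of the list are linearly independent. Every function defines a facet, since it belongs to a frame or to some $W_I$. For each triple $I$, the frame defines a vertex $\bs o_I$ that sees $W_I$.

\emph{Step 3: condition (M1).} Let $\bs x$ be a vertex of $P$, on the facets with indices in $B$, and put $h=\sum_{i\in B}h_i$. Consider any set $S$ consisting of one function of each color in $B$. Since $\eta$ is tiny, $S$ has a unique common zero $\bs y_S$, all functions with colors outside $B$ are positive there, and
\[
h-h(\bs y_S)=\sum_{g\in S}\lambda_gg\qquad\text{with all }\lambda_g>0.
\]
Choose $S$ to maximize $h(\bs y_S)$. Suppose a function $g'$ with color in $B$ is negative at $\bs y_S$, and form $S'$ by exchanging it for the member of $S$ of the same color. Evaluating the identity for $S'$ at $\bs y_S$ gives $h(\bs y_S)<h(\bs y_{S'})$, a contradiction. So $\bs x'=\bs y_S$ is a vertex of $P_1$, and its facets are exactly those in $S$. Each frame has a single color, so $\bs x'$ lies on at most one facet of each frame.

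\emph{Step 4: adding the rulers.} Choose a tiny $\eps$ and apply Lemma~\ref{lem:ruler} to $\bs o_I$ and $W_I$ for one triple after another. Each time, let $Z$ consist of all the vertices $\bs x'$, the sets $Y$ from earlier applications, and, for each later triple $I'$, the vertex $\bs o_{I'}$ and witnesses showing that it sees $W_{I'}$. The frames are disjoint from each other and from all the sets $W_{I'}$. So by Lemma~\ref{lem:ruler}(a), each point of $Z$ lies on at most one facet through $\bs o_I$, as required. We can take $R=2^{L^{O(1)}}$, and there are at most $m^3$ triples. The final polytope $P'$ is therefore simple and has $L^{O(1)}$ facets. The new facets are left uncolored. The vertices $\bs x'$ survive, so every realization satisfies (M1).

\emph{Step 5: condition (M2).} Fix a realization. We write $K$ for bounds of the form $2^{L^{O(1)}}$ that depend on $P_1$ but not on $\eps$. Fix a triple $I$ and use the coordinates at $\bs o_I$. By Lemma~\ref{lem:ruler}(b) there are $s_i>0$ and $t_i$ such that every $\bs a\in W_I$ satisfies $\tilde a_i=s_ia_i'+t_i$ with $|a_i'-a_i|\le\eps$. Then
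\[
1-\tilde{\bs a}\T\tilde{\bs x}=\Big(1-\sum_it_i\tilde x_i\Big)-\sum_ia_i'\,s_i\tilde x_i .
\]
Let $T_I$ be the automorphism of $\A$ with $1-\sum_it_i\tilde x_i\mapsto1$ and $s_i\tilde x_i\mapsto x_i$. For each $g$ in $W_I$ or in the frame of $I$, a positive multiple of $T_I\tilde g$ is within $K\eps$ of $g$.

Suppose triples $I$ and $I'$ share a pair, with bevels $g_1,\dots,g_{n+2}$. There are functions $u_l$ and $u_l'$ within $K\eps$ of $g_l$ such that $S=T_IT_{I'}^{-1}$ maps each $u_l'$ to a positive multiple of $u_l$. Write
\[
u_{n+2}=\sum_{l\le n+1}\lambda_lu_l,\qquad u_{n+2}'=\sum_{l\le n+1}\lambda_l'u_l',\qquad Su'_{n+2}=c\,u_{n+2}\quad(c>0).
\]
Both $\lambda_l$ and $\lambda_l'$ are within $K\eps$ of the coefficient of $g_l$ in the expansion of $g_{n+2}$. This coefficient has polynomial size, and it is nonzero because any $n+1$ bevels are independent. Comparing the expansions gives $Su_l'=c(\lambda_l/\lambda_l')u_l$ for $l\le n+1$. Hence $\|S/c-\mathrm{id}\|\le K\eps$.

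Any two triples are joined by a chain of at most $m^3$ triples in which consecutive ones share a pair. Indeed, the triples at one vertex of $P$ are connected in this way, and adjacent vertices have a triple in common. Fix a triple $I_0$ and let $T=T_{I_0}$. Multiplying along a chain, we find that a positive multiple of $TT_I^{-1}$ is within $(1+K\eps)^{m^3}-1$ of the identity. Every colored facet $g$ belongs to a frame or to some $W_I$, so after enlarging $K$, a positive multiple of $T\tilde g$ is within $K\eps$ of $g$. Since $\eta$ and then $\eps$ are tiny, a positive multiple of $T\tilde g$ is within $2^{-L}$ of $h_i$, where $i$ is the color of $g$.
\end{proof}

\section{Shadow Lower Bounds for Every Realization}

Theorem~\ref{thm:main} follows by combining the two constructions. For Theorem~\ref{thm:restart} we join many copies of the resulting polytope in a row, so that a short shadow path cannot cross any one of them.

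\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $P,\bs u,\bs v,L$ and $\alpha=k^{\lfloor(n-1)/2\rfloor}$ from Theorem~\ref{thm:seed}, and let $P'$ be given by Theorem~\ref{thm:rigid}. It has $(kn)^{O(1)}$ facets. Every realization of $P'$ is a $2^{-L}$-model of $P$, so the facets at $\bs u'$ and the facets at $\bs v'$ are $\alpha$-separated in it. By Lemma~\ref{lem:long}, every shadow path from $\bs u'$ to $\bs v'$ has length at least $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:restart}]
The polar of $P'$ is a simplicial polytope with two disjoint facets corresponding to $\bs u'$ and $\bs v'$. Take $s=6r^2$ copies of it. Form their connected sum \cite[Section~3.2]{RG} by gluing the facet $\bs v'$ of each copy to the facet $\bs u'$ of the next, after projective transformations that keep the union convex and simplicial. Let $Q$ be the polar of the result. It is simple and has at most $s(kn)^C$ facets.

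Let $S_j$ be the set of $n$ facets of $Q$ shared by summands $j$ and $j+1$. Every vertex of $Q$ comes from exactly one summand, whose number we call its level. An edge joins vertices of equal or consecutive levels. The midpoint of an edge between levels $j$ and $j+1$ lies only on facets in $S_j$.

We claim that $S_{j-1}$ and $S_j$ are $\alpha$-separated in every realization $\tilde Q$, for $1<j<s$. Put the origin in the interior of $\tilde Q$ and regard $S_j$ as a set of vertices of the simplicial polytope $\tilde Q^\circ$. Its proper subsets span faces, but $S_j$ does not. It is affinely independent, since a Radon partition would give a common point of two disjoint faces. Its hyperplane is not supporting, since then $S_j$ would span a face. The section of $\tilde Q^\circ$ by this hyperplane has the boundary of $\conv(S_j)$ in its own boundary, so it equals $\conv(S_j)$. The hyperplane thus divides the boundary of $\tilde Q^\circ$ into the two parts that were glued along $S_j$.

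Cutting along all these simplices splits $\tilde Q^\circ$ into realizations of the summands. Up to a translation, the $j$th piece is the polar of a realization of $P'$. Translating the polar acts on facet functions by a linear automorphism of $\A$. Moreover, every ridge of the piece is a ridge of $\tilde Q^\circ$, and so corresponds to an edge of $\tilde Q$ with the same facets. The claim now follows from the proof of Theorem~\ref{thm:main}.

A path whose endpoints differ in level by at least two contains, for some $j$, an edge between levels $j-1$ and $j$ and an edge between levels $j$ and $j+1$. If it is a shadow path in some realization, then it has length at least $\alpha$ by Lemma~\ref{lem:long}. So a concatenation of at most $r$ shadow paths of total length less than $\alpha$ changes the level by at most $r$. If it ends at $\bs v$, it starts in one of at most $2r+1$ levels. Each level has $N-2$ or $N-1$ vertices, where $N$ is the number of vertices of $P'$. These levels therefore contain at most a $2(2r+1)/s\le1/r$ fraction of the vertices of $Q$.
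\end{proof}

The proof of Lemma~\ref{lem:long} shows that, in every realization of $P'$, every shadow with both $\bs u'$ and $\bs v'$ on its boundary is exponentially large. For a fixed realization, one prescribed vertex can already force this, as \cite{BX} shows in the setting of paths from a minimum to a maximum. When the realization may vary, two are needed. To see this, take any $2$-face $G$ of a simple polytope. Use coordinates $(\bs y,\bs x)\in\R^2\times\R^{n-2}$, where the $x_i$ are the facet functions of $G$ and the origin is in the relative interior of $G$. For large $M$, the projective map $(\bs y,\bs x)\mapsto(\bs y,\bs x)/(1+M\sum_ix_i)$ fixes $G$ and moves all other vertices close to the origin. The projection to $\bs y$ is then $G$ itself, which has no more edges than the polytope has facets.

We have made no attempt to optimize the constant $C$ or the bound $n\ge14$. The examples of \cite{Black} need only $4n$ facets, which suggests the following question.

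\begin{op}
Does Theorem~\ref{thm:main} hold with $O(n)$ facets and length $2^{\Omega(n)}$?
\end{op}

Our argument can ignore the uncolored facets because whether an edge lies on a shadow depends only on the facets that contain it. A steepest edge path can be diverted by a single uncontrolled facet, so the method does not extend directly to the other family of pivot rules studied in \cite{Black}.

\begin{op}
Is there a family of simple polytopes with polynomially many facets such that, in every realization, the steepest edge rule takes exponentially many steps for some objective and some starting vertex?
\end{op}

\end{document}
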